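\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times}

\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\II}{\mathit{II}}
\newcommand{\IT}{\mathit{IT}}
\newcommand{\EQ}{\mathit{EQ}}
\newcommand{\Diff}{\mathit{Diff}}
\newcommand{\Buffer}{\mathit{Buffer}}
\newcommand{\area}{\mathit{area}}
\newcommand{\Con}{\mathit{Con}}
\newcommand{\Q}{\mathcal{Q}}

\title{\bf Core-Based Consistent Query Answering in Spatial Databases:\\
A Short Proof and Two Exceptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The core of an inconsistent spatial database is the geometric intersection of its minimal repairs. Rodr\'iguez, Bertossi and Caniup\'an stated that, for a class of denial constraints, the consistent answers to basic range and join queries are the ordinary answers on the core. In this generality the statement is false. It can fail when a queried relation has an \emph{Intersects} constraint, and when a relation with an \emph{IIntersects} (interior intersection) constraint is joined to itself by \emph{Intersects}. We give polygonal counterexamples for both exceptions, and a short proof of all the remaining cases for regular closed regions whose boundaries have area zero, such as polygons. The proof rests on one invariant: when the geometries are cut into cells, a repair step never takes a cell from its last holder.
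\end{abstract}

\section{Introduction}\label{sec:intro}

A database that violates its integrity constraints can usually be repaired in many ways. Consistent query answering (CQA) avoids choosing among them by returning what holds in all the minimal repairs \cite{ABC}. In the spatial version due to Rodr\'iguez, Bertossi and Caniup\'an \cite{RBC}, a repair shrinks geometries, and it is minimal if it removes the least total area. There may be exponentially many minimal repairs, so one would like to query only their intersection, the \emph{core}. A small example shows both the idea and its limits.

\begin{example}\label{ex:parcels}
Suppose that land parcels must have disjoint interiors, and that the database contains the parcels $[0,2]\times[0,1]$ and $[1,3]\times[0,1]$. They cover three unit squares, and the middle one is disputed. There are two repairs, one for each choice of the parcel that keeps it. Both remove area $1$, so both are minimal. In the core, each parcel has only its outer square.

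Each parcel is reduced to its outer square in one of the repairs. Hence it meets a query window in both repairs exactly when it does so in the core. Now ask instead which pairs of parcels intersect. The two parcels share an edge in both repairs, but they are disjoint in the core. For this query the core loses a consistent answer. \qed
\end{example}

The main result of \cite{RBC}, its Theorems 1 and 2, asserts that the core gives exactly the consistent answers for a class of constraints and queries that includes both queries above.\footnote{All statements about \cite{RBC} refer to the arXiv version of June 2011. We have not been able to consult the later journal version.} It therefore cannot be proved as stated.

The argument in \cite{RBC}, the only one we know, starts from five properties of conflicts (its Remark 4). It arranges the versions of a geometry in a tree, extracts a least version, and then treats range and join queries separately. It does not show that the repair containing the least version has minimum cost. We keep its closing idea, which is to find one repair that agrees with the core on the tuples of an answer, and to use monotonicity for the converse. We replace what precedes it by a count of cells.

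The ingredients are familiar. Cutting polygons into the pieces of their overlay, and giving each piece to one polygon, is an established way to clean maps \cite{ALM,Cle}; choosing the polygon by a priority list also comes from that practice. Keeping one holder per cell parallels the relational repairs for a primary key, which keep one tuple per key value \cite{ABC}. The intersection of repairs is also used as a sound approximation to CQA for ontologies \cite{LLRRS}.

This paper makes two contributions. (1) It proves the core theorem, for range and join queries at once, outside the two exceptions named in the abstract and for regular closed regions with boundaries of area zero. (2) It shows that every combination of constraints and query form within those exceptions has a counterexample, so the list of cases proved cannot be extended.

Sections \ref{sec:prelim} and \ref{sec:repairs} recall the definitions. Section \ref{sec:core} contains the proof, which uses no result of \cite{RBC}. Section \ref{sec:limits} gives the counterexamples, and Section \ref{sec:concl} concludes.

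\section{Preliminaries}\label{sec:prelim}

An instance $D$ is a finite set of tuples, each belonging to a relation. A tuple $t$ has thematic values, which include a key, and a geometry $D_t\subseteq\mathbb{R}^2$. Repairs change only geometries, so we write $E_t$ for the geometry of the same tuple in an instance $E$ derived from $D$.

The geometries of $D$ are empty or are closed bounded regions. We make two conventions about regions explicit: a region is \emph{regular closed}, that is, the closure of its interior, and its boundary has area zero. Both hold for finite unions of polygons. The first belongs to the topological model \cite{EF} adopted in \cite{RBC}. Remark \ref{rem:osgood} shows that the second cannot be omitted.

There are three topological predicates, all false when an argument is empty:
\begin{itemize}
\item \emph{Equals}, $\EQ(g,h)$: $g=h\neq\emptyset$;
\item \emph{IIntersects}, $\II(g,h)$: the interiors of $g$ and $h$ meet;
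\item \emph{Intersects}, $\IT(g,h)$: $g\cap h\neq\emptyset$.
\end{itemize}
The last two are \emph{monotone}: they remain true when their arguments grow. The operator $\Diff(g,h)$ returns the closure of $g\setminus h$. For a fixed $d>0$, $\Buffer(h,d)$ is the set of points at distance at most $d$ from $h$.

For $T\in\{\EQ,\II,\IT\}$, the \emph{$T$-constraint} on a relation $R$ forbids $T$ to hold between the geometries of two distinct tuples of $R$. Throughout, $\Psi$ is a finite set of such constraints; a relation may have several or none. This is the class considered in Theorems 1 and 2 of \cite{RBC}.

\section{Repairs and Consistent Query Answers}\label{sec:repairs}

The following definitions restate Definitions 4 and 6--10 of \cite{RBC} for this class.

\begin{definition}
Distinct tuples $s,t$ of a relation \emph{conflict} in $E$ if $T(E_s,E_t)$ holds for some $T$-constraint on that relation. In that case $s$ may \emph{yield} to $t$. This \emph{step} replaces $E_s$ by
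\[
\emptyset\ \text{ if }T=\EQ,\qquad
\Diff(E_s,E_t)\ \text{ if }T=\II,\qquad
\Diff(E_s,\Buffer(E_t,d))\ \text{ if }T=\IT.
\]
A \emph{repair} (an o-repair in \cite{RBC}) is a conflict-free instance $E$ reached from $D$ by finitely many steps. It is \emph{minimal} if no repair has a smaller value of
\[
\Delta(D,E)=\sum_t\area(\Diff(D_t,E_t)).
\]
The \emph{core} $D^\star$ has the geometries $D^\star_t=\bigcap_E E_t$, where $E$ ranges over the minimal repairs. \qed
\end{definition}

\begin{remark}\label{rem:product}
A step makes $T$ false on its pair of tuples, and further shrinking keeps it false. So there are only finitely many sequences of steps, and minimal repairs exist. Moreover, each step concerns a single relation, and $\Delta$ is a sum over the relations. Hence a minimal repair is an independent choice of a minimal repair for each relation. \qed
\end{remark}

A \emph{basic query} $\Q$ uses a predicate $T\in\{\II,\IT\}$ and is of one of two kinds. For a \emph{range query} on $R$ with window $w$, a \emph{candidate} is a tuple $s$ of $R$, and it \emph{passes} in $E$ if $T(E_s,w)$ holds. For a \emph{join} of $R_1$ and $R_2$, a candidate is a pair $(s,t)$ of tuples from these relations, and it passes in $E$ if $T(E_s,E_t)$ holds. We allow $R_1=R_2$ and $s=t$. The answer $\Q(E)$ reports each passing candidate by its geometries in $E$ and by selected thematic values, which include the keys \cite[Remark 3]{RBC}.

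\begin{definition}
A \emph{consistent answer} consists of thematic values that $\Q$ returns in every minimal repair, together with the componentwise intersection of the geometries returned with them. The set of consistent answers is $\Con(\Q,D,\Psi)$. \qed
\end{definition}

The keys identify the candidate. Thus $\Con(\Q,D,\Psi)$ lists the candidates that pass in every minimal repair, $\Q(D^\star)$ lists those that pass in the core, and both report the core geometries.

\section{Core-Based CQA}\label{sec:core}

We first turn geometries into finite sets. A \emph{cell} is a labelled subset of the plane. For a finite set $Y$ of cells, $[Y]$ denotes the closure of their union.

\begin{lemma}\label{lem:cells}
Suppose that $\Psi$ has no $\IT$-constraint. There are finite sets of cells $X_t$, with $D_t=[X_t]$, such that the following hold whenever $E_t=[Y_t]$ and $Y_t\subseteq X_t$ for all $t$.
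\begin{itemize}
\item[(a)] Distinct tuples $s,t$ conflict in $E$ if and only if $Y_s\cap Y_t\neq\emptyset$. When $s$ yields to $t$, its geometry becomes $[Y_s\setminus Y_t]$.
\item[(b)] $\Delta(D,E)=\sum_t\sum_{c\in X_t\setminus Y_t}\area(c)$.
\end{itemize}
\end{lemma}

\begin{proof}
Each relation $R$ receives its own cells. If $R$ has no constraint, make each nonempty $D_t$ a separate cell. If $R$ has only the $\EQ$-constraint, do the same, but let equal geometries be the same cell. In both cases the claims are immediate.

Otherwise $R$ has the $\II$-constraint. An additional $\EQ$-constraint adds no conflicts or steps, because $\EQ$ implies $\II$ and $\Diff(g,g)=\emptyset$. Let $Z$ be the union of the boundaries of the geometries of $R$. It has area zero, and hence empty interior. Group the points outside $Z$ according to which geometries of $R$ contain them, discarding the points contained in none. The groups are disjoint open sets, and they are the cells. Let $X_t$ consist of the cells inside $D_t$. Their union $D_t\setminus Z$ is dense in the interior of $D_t$, so $[X_t]=D_t$.

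Since the cells are open and disjoint, $[Y]$ consists of the cells in $Y$ and some points of $Z$. Hence $\area([Y])=\sum_{c\in Y}\area(c)$, and $\II([Y],[Y'])$ holds exactly when $Y\cap Y'\neq\emptyset$. Also
\[
\textstyle\bigcup(Y\setminus Y')\ \subseteq\ [Y]\setminus[Y']\ \subseteq\ [Y\setminus Y'],
\]
and taking closures gives $\Diff([Y],[Y'])=[Y\setminus Y']$. These three facts give (a) and (b).
\end{proof}

Repairing is now a process on finite sets: while two sets overlap, subtract one from the other. We say that a tuple \emph{holds} the cells in its current set. Let $P_t=X_t\setminus\bigcup_{u\neq t}X_u$ be the set of \emph{private} cells of $t$.

\begin{lemma}\label{lem:count}
Suppose that $\Psi$ has no $\IT$-constraint.
\begin{itemize}
\item[(a)] Every repair leaves each cell with exactly one of its original holders, and every repair is minimal.
\item[(b)] For any ordering of the tuples, giving each cell to its first original holder is a repair.
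\item[(c)] $D^\star_t=[P_t]$ for every tuple $t$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) A step takes a cell from a tuple only if another tuple holds it, so no cell loses its last holder. In a repair no cell has two holders. Thus a cell $c$ with $k_c$ original holders is lost exactly $k_c-1$ times, and all repairs have the same cost $\sum_c(k_c-1)\,\area(c)$.

(b) Go through the tuples from last to first. Let each yield in turn to every earlier tuple with which it still shares a cell. The earlier tuples are untouched at that point, so $t$ ends with $X_t\setminus\bigcup_{u<t}X_u$. These sets are pairwise disjoint.

(c) By (a), $t$ keeps $P_t$ in every repair. By (b) and (a), putting $t$ last gives a minimal repair in which it keeps nothing else.
\end{proof}

\subsection{Properties of the Core}

\begin{theorem}\label{thm:main}
Let $D$ and $\Psi$ be as in Section \ref{sec:prelim}, and let $\Q$ be a basic range or join query. Then $\Q(D^\star)\subseteq\Con(\Q,D,\Psi)$. Equality holds provided that
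\begin{itemize}
\item[(A)] no relation in $\Q$ has an $\IT$-constraint, and
\item[(B)] $\Q$ is not a self-join, with predicate $\IT$, of a relation that has an $\II$-constraint.
\end{itemize}
\end{theorem}

\begin{proof}
By monotonicity, a candidate that passes in the core passes in every minimal repair.

For the converse, assume (A) and (B). By Remark \ref{rem:product} we may discard the relations outside $\Q$ with their constraints, so the lemmas apply. Take a candidate that passes in every minimal repair.

It cannot consist of two distinct tuples that share a cell. Such tuples would belong to the same constrained relation. If that relation has the $\II$-constraint, then (B) makes the query predicate $\II$, and the pair passes in no repair. If it has only the $\EQ$-constraint, then every repair empties one of the two tuples, and again the pair never passes.

Now order the tuples with those of the candidate last. In the minimal repair given by Lemma \ref{lem:count}(b), they keep exactly their private cells, so they have their core geometries. The candidate passes in this repair, and therefore in the core.
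\end{proof}

\subsection{Computing the Core}

For a relation without an $\IT$-constraint, Lemma \ref{lem:count}(c) and Remark \ref{rem:product} describe the core explicitly. Under the $\II$-constraint, $D^\star_t=\Diff(D_t,\bigcup_u D_u)$, where $u$ ranges over the tuples that conflict with $t$ in $D$. Under the $\EQ$-constraint alone, duplicated geometries become empty and the others are unchanged. This justifies the two corresponding views in \cite[Definition 12]{RBC}.

The join excluded by (B) can be answered by looking at two repairs for each pair of tuples.

\begin{proposition}\label{prop:two}
Let $s\neq t$ be tuples of a relation that has the $\II$-constraint and no $\IT$-constraint. Let $U$ be the union of the geometries of its other tuples, and put $g=\Diff(D_s,U)$ and $h=\Diff(D_t,U)$. Then $\IT(E_s,E_t)$ holds in every minimal repair $E$ if and only if both $\IT(g,\Diff(h,g))$ and $\IT(\Diff(g,h),h)$ hold.
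\end{proposition}

\begin{proof}
By Remark \ref{rem:product}, consider this relation alone. We have $g=[G]$ and $h=[H]$, where $G\subseteq X_s$ and $H\subseteq X_t$ consist of the cells that no third tuple holds in $D$. Orderings that end in $s,t$ and in $t,s$ give minimal repairs in which the pair holds $(G,H\setminus G)$ and $(G\setminus H,H)$, respectively. So both conditions are necessary.

A cell of $G\cup H$ can be lost only in a step between $s$ and $t$, and there is at most one such step. Hence in every repair the pair holds at least $(G,H\setminus G)$ or at least $(G\setminus H,H)$. By monotonicity the conditions are sufficient.
\end{proof}

Pairs $(t,t)$ are decided correctly by the core, as one sees by putting $t$ last.

\section{Limits of Core-Based CQA}\label{sec:limits}

Example \ref{ex:parcels} shows the need for (B). The proof of Theorem 2 in \cite{RBC} assumes that conflicting tuples cannot appear in the answer to a self-join, but they may still touch after the repair. The need for (A) has a different cause: a buffer removes points that no other tuple holds, and which points it removes depends on the order of the steps.

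\begin{example}\label{ex:triangles}
Choose the unit of length so that $d=1$, and take any $\ell\geq1.4$. Let $g_0$ be the triangle with vertices $O=(0,0)$, $(\ell,0)$ and $(0,\ell)$. Let $g_1$ and $g_2$ be its rotations about $O$ by $120^\circ$ and $240^\circ$. Store the three triangles in a relation with the $\IT$-constraint. Any two meet only at $O$, so $\EQ$- and $\II$-constraints, if present, are never violated.

A triangle that yields loses $O$ and has no further conflict. Thus every repair takes exactly two steps, each between two untouched triangles. The rotations and the reflection in the line $y=x$ permute the triangles in all six ways, so all such steps remove the same area. Hence every repair is minimal. The versions of $g_0$ in the repairs are
\[
g_0,\qquad v_1=\Diff(g_0,\Buffer(g_1,1)),\qquad v_2=\Diff(g_0,\Buffer(g_2,1)),
\]
and the reflection exchanges $v_1$ and $v_2$. Consider the window
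\[
w=\{(x,y): x\geq0,\ y\geq0,\ x+y\leq1.4\}\subseteq g_0,
\]
and put $\lambda(x,y)=(\sqrt3\,x+y)/2$. The triangle $g_1$ lies in the half-plane $\lambda\leq0$. It has an edge of length $\ell$ on the line $\lambda=0$, leaving $O$ in the direction $e=(-1/2,\sqrt3/2)$.

\emph{Every version meets $w$ internally.} The buffer of $g_1$ lies in the half-plane $\lambda\leq1$, while $\lambda(1.4,0)>1.2$. So the interior points of $w$ near $(1.4,0)$ are interior to $v_1$. Thus $\II(v_1,w)$ holds. So does $\II(v_2,w)$, by symmetry, and so does $\II(g_0,w)$.

\emph{The core geometry $v_1\cap v_2$ is disjoint from $w$.} Let $q=(x,y)\in w$ with $x\leq y$. Then $0\leq q\cdot e\leq1.4\leq\ell$, so the perpendicular from $q$ to the line $\lambda=0$ lands on the edge of $g_1$. Its length is
\[
\lambda(q)\ \leq\ \frac{\sqrt3+1}{4}\,(x+y)\ <\ 0.96.
\]
Hence $q$ is interior to the buffer of $g_1$, and $q\notin v_1$. By symmetry, no point of $w$ with $x\geq y$ lies in $v_2$. \qed
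\end{example}

In this example $g_0$ has no least version, contrary to Lemma 2 of \cite{RBC}. Since $\ell$ can be arbitrarily large, taking $d$ small relative to the geometries does not help. Nor does buffering by moving each edge outwards by $d$, as a footnote of \cite{RBC} suggests. That buffer respects the symmetries, contains the round buffer, and for $g_1$ still lies in $\lambda\leq1$.

\begin{theorem}\label{thm:sharp}
Suppose that $\Psi$ and a basic query $\Q$ violate (A) or (B). Then there is an instance $D$ of polygons, and for a range query a choice of its window, such that $\Q(D^\star)\neq\Con(\Q,D,\Psi)$.
\end{theorem}

\begin{proof}
Relations not mentioned below are left empty. If (A) holds and (B) fails, use Example \ref{ex:parcels}; an additional $\EQ$-constraint does not affect it.

If (A) fails, put the triangles of Example \ref{ex:triangles} in a queried relation with the $\IT$-constraint, and let $t$ be the tuple of $g_0$. For a range query, take the window $w$. With either query predicate, $t$ passes in every minimal repair but not in the core. For a join with a different relation, give that relation a single tuple with geometry $w$, and argue in the same way. For a self-join, take $\ell=1.4$, so that $g_0=w$ and $D^\star_t=\emptyset$. Then $(t,t)$ fails in the core. It passes in every minimal repair, and so gives a consistent answer, whose geometries are empty.
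\end{proof}

All the repairs of these instances are minimal, so dropping the minimality requirement would not remove either exception.

\begin{remark}\label{rem:osgood}
The equality in Theorem \ref{thm:main} also needs boundaries of area zero. There is a Jordan curve of area $\varepsilon>0$ \cite{Osg}. Let $a,b$ be disjoint translates of the closed region it bounds, both in the interior of a square $w$, and let $c=\Diff(w,a\cup b)$. Store $a\cup b$, $a\cup c$ and $b\cup c$ under the $\II$-constraint. The repairs take each of $a,b,c$ from one of its two holders, in all eight ways. The cost is $\area(a)+\area(b)+\area(c)$, reduced by $\varepsilon$ exactly when the second or third tuple is emptied. In the minimal repairs, the first tuple therefore has the versions $a$, $b$ and $a\cup b$. Each meets $w$ internally, but their intersection is empty. \qed
\end{remark}

\section{Conclusions}\label{sec:concl}

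For regular closed regions with boundaries of area zero, a repair under \emph{Equals} and \emph{IIntersects} constraints leaves each cell with one holder. This fact makes all repairs minimal, and putting the tuples of an answer last in a priority order then proves the core theorem under (A) and (B). Neither condition can be removed. When only (B) fails, Proposition \ref{prop:two} still gives the consistent answers directly. For relations with an \emph{Intersects} constraint, the core gives only consistent answers but may miss some. We have not determined whether all consistent answers can be computed efficiently in that case.

\end{document}
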